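# Who Gets the Blame? Limits of Belief Propagation for Identifying Refund Hunters

Claude

*Autonomous unpublished manuscript*

## Abstract

Yu, Agarwal and Ma (2026) use belief propagation (BP) to detect customers who falsely report missing deliveries. They state that, when every agent has $d$ orders, one iteration attains the false positive exponent of an oracle that knows the drivers' types, and so beats the naïve refund rate exponentially. We determine how far this statement can be taken in their model, with known parameters, at most one order per pair, and a fixed true positive rate.

First, the statement fails on some regular graphs. For an open set of parameters, BP on the complete bipartite graph has exponentially *more* false positives than the naïve score, whatever the number of iterations. Apart from one boundary case, we find the exact worst-case exponent of one iteration.

Second, we prove a lower bound for all tests that see only what one iteration sees and must work on every graph with given degrees. The bound is exact when drivers' order counts diverge more slowly than customers'. With equal order counts, in an explicit parameter range, these tests gain only a bounded amount over the naïve exponent as third-party losses become rare, while the oracle's gain diverges.

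Third, one more hop suffices. A linear-time score attains the oracle exponent on every sequence of graphs in which almost all of the customer's drivers have diverging order counts. On all other sequences, no test attains it.

## 1 Introduction

A complaint about a missing meal is strong evidence against the customer if the driver is reliable, and weak evidence if the driver steals. Yu et al. [2026] build a detector on this observation. Their BP algorithm rates each driver from other customers' complaints, and then weighs each complaint by the rating of its driver.

Their Theorem 2 says that one iteration has the best possible false positive exponent on regular order graphs. Two features of the problem make this delicate.

- *False positives are rare events.* The driver ratings are usually right. An exponentially small error rate, however, also depends on what happens when they are wrong.
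- *Drivers may share customers.* If a neighborhood happens to have unusually honest customers, all of its strategic drivers can look reliable at once. Their thefts are then charged to the victims.

### 1.1 Our Results

We quantify this effect, show that it limits every one-iteration method, and remove it with one more hop of information.

**Model.** We keep the model of Yu et al., with correctly specified parameters. A customer has $d$ orders, and the true positive rate is fixed. A test has *exponent* $c$ if its false positive rate is $e^{-cd+o(d)}$. The naïve score has exponent $c_-$ and the oracle has exponent $c_+>c_-$. In the first two results, each driver has $k+1$ orders, where $k\to\infty$ and $k/d\to\kappa<\infty$.

**Main Results.** Theorem 1 gives the exact worst-case exponent of one BP iteration, outside one boundary case. The complete bipartite graph is a worst graph. The exponent can be below $c_-$, and under an explicit further condition it stays below $c_-$ at every iteration. This disproves Theorem 2 of Yu et al. as stated.

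Theorem 2 covers every test that sees only the customer's outcomes and the drivers' report counts, and does not know the graph. The best worst-case exponent is an explicit constant $c_2$ when $\kappa=0$, and lies within $O(\kappa+\sqrt\kappa)$ of $c_2$ in general. If a strategic driver steals no more often than an average customer lies, then $c_2\le c_-+\log 2$, although $c_+-c_-$ can be arbitrarily large.

Theorem 3 treats arbitrary graphs. The exponent $c_+$ is attainable if and only if almost all of the customer's drivers have diverging order counts. In that case a linear-time, three-hop score attains it.

### 1.2 Related Work

The closest work is Yu et al. [2026], from which we take the model, the algorithm and the constants $c_\pm$. Their Appendix A.3.3 applies a large deviation theorem for independent variables to the messages a customer receives. These messages are independent if the customer lies on no 4-cycle, and the conclusion is correct there. Their assumptions do not exclude 4-cycles.

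**Crowdsourcing.** Ok et al. [2016] show that BP is at least as accurate as majority voting on locally tree-like assignments. Gao et al. [2016] compute the optimal error exponent in the Dawid–Skene model and compare it with that of majority voting. Gao and Zhou [2013] give an example in which majority voting beats a model-based estimator because the model is misspecified. In our example the model is correct.

**Belief propagation.** Small loopy subgraphs cause error floors in iterative decoding [Richardson, 2003]. Our example is similar in spirit, but its rare event is a fluctuation in hidden types.

**Hypothesis testing.** Chen and Wang [2019] compute the error exponent for anonymous sensors drawn from groups with different laws. Our drivers resemble such sensors, but their groups arise from the graph and the random types. The test in Theorem 2 uses the reverse information projection [Li, 1999; Grünwald et al., 2024]. The sample splitting in Theorem 3 is a standard device in community recovery [Abbe et al., 2016].

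## 2 Preliminaries

**Model.** The *order graph* is a finite simple bipartite graph, chosen independently of the types. Customer $i$ has type $u_i\sim\mathrm{Ber}(\phi)$ and driver $j$ has type $v_j\sim\mathrm{Ber}(\psi)$, all independently. Type 1 is *strategic* and type 0 is *honest*. Given the types, the report indicators $h_{ij}$ on the edges are independent with means $\rho(u_i,v_j)$, where

$$\rho(x,y)=1-(1-\alpha x)(1-\beta y)(1-\gamma).$$

Here $\alpha$ is the probability of a false claim, $\beta$ that of a driver's theft, and $\gamma$ that of a third-party loss. All five parameters are fixed, known, and in $(0,1)$. We also use $\rho$ at real arguments; it is affine in each.

**Tests.** We test customer 0, whose drivers are $1,\dots,d$. Write $h_j=h_{0j}$ and $\bar h=\frac1d\sum_jh_j$. Let $R_j$ be the number of reports on the *other* orders of driver $j$.

Let $\mathbb P_x$ be the law given $u_0=x$. A test flags customer 0 with a probability $T\in[0,1]$ that depends on the data. Its true and false positive rates are $\mathrm{TPR}=\mathbb E_1T$ and $\mathrm{FPR}=\mathbb E_0T$. We fix a target TPR $r\in(0,1)$. A score defines a test through the threshold, randomized at ties, that gives TPR $r$ on the graph at hand.

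**Belief propagation.** Put $a=-\log(1-\alpha)$, $b=-\log(1-\beta)$, and

$$z(q)=\log\Big(1+\frac{\alpha}{(1-\alpha)\rho(0,q)}\Big),\qquad w(p)=\log\Big(1+\frac{\beta}{(1-\beta)\rho(p,0)}\Big).$$

Then $Z(h,q)=hz(q)-a$ is the log-likelihood ratio of $\mathrm{Ber}(\rho(1,q))$ to $\mathrm{Ber}(\rho(0,q))$. Likewise, $W(h,p)=hw(p)-b$ is that of $\mathrm{Ber}(\rho(p,1))$ to $\mathrm{Ber}(\rho(p,0))$.

Algorithm 1 of Yu et al. starts from $p^{(0)}_{i\to j}=\phi$ and computes

$$\operatorname{logit}q^{(t)}_{j\to i}=\operatorname{logit}\psi+\sum_{i'\sim j,\ i'\ne i}W\big(h_{i'j},p^{(t-1)}_{i'\to j}\big),$$

$$\operatorname{logit}p^{(t)}_{i\to j}=\operatorname{logit}\phi+\sum_{j'\sim i,\ j'\ne j}Z\big(h_{ij'},q^{(t)}_{j'\to i}\big).$$

The test BP($t$) thresholds $S_t=\sum_{j\le d}Z(h_j,q^{(t)}_{j\to0})$.

**Naïve and oracle scores.** The naïve score is $\bar h$ and the oracle score is $\sum_jZ(h_j,v_j)$. Write $\mathrm{KL}$ for relative entropy, identifying a number in $[0,1]$ with a Bernoulli law. Set

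$$D(q)=\mathrm{KL}\big(\rho(1,q)\,\|\,\rho(0,q)\big)=\rho(1,q)z(q)-a.$$

By the Chernoff–Stein lemma, on every graph these two scores have exponents

$$c_-=D(\psi),\qquad c_+=(1-\psi)D(0)+\psi D(1).$$

The oracle score is the log-likelihood ratio of the whole history together with the driver types. Hence no test has exponent above $c_+$.

## 3 False Positive Exponents on Arbitrary Order Graphs

Let $\mathcal G(d,k)$ be the class of order graphs in which every customer has $d$ orders and every driver has $k+1$. Its *complete graph* has $k+1$ customers and $d$ drivers. Theorems 1 and 2 use the following assumption.

**(A)** As $d\to\infty$, we have $k\to\infty$ and $k/d\to\kappa\in[0,\infty)$.

The regular setting of Yu et al. is $k=d-1$, so $\kappa=1$. All results transfer to driver scores by exchanging the two sides. Small $\kappa$ is then the natural case, because drivers have far more orders than customers.

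### 3.1 The Worst Case for Belief Propagation

In its first iteration, BP trusts a driver whose report rate is below $\theta=b/w(\phi)$. Define the real number $\phi_0$ by $\rho(\phi_0,1)=\theta$. A strategic driver tends to be trusted when the strategic fraction of its customers falls below $\phi_0$.

If all drivers are trusted, a customer reaches the score $dc_+$ at the report rate $s_*=(c_++a)/z(0)$. For $\phi_0>0$, the exponential costs of these two events are

$$I=\mathrm{KL}(\phi_0\|\phi),\qquad J=\mathrm{KL}\big(\max\{s_*,\rho(0,\psi)\}\,\big\|\,\rho(0,\psi)\big).$$

We always have $\phi_0<\phi$ and $J<c_-$ (Appendix A.1).

**Theorem 1 (Worst-case exponent of BP).** *Assume (A).*

*(a) The supremum over $\mathcal G(d,k)$ of the FPR of BP(1) is $e^{-dc_{\rm BP}+o(d)}$, where*

$$c_{\rm BP}=\begin{cases}c_+&\text{if }\phi_0<0,\\ \min\{c_+,\ \kappa I+J\}&\text{if }\phi_0>0.\end{cases}$$

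*In both cases the complete graph attains this exponent.*

*(b) Suppose that $\phi_0>0$ and $\rho(0,\psi)z(0)>a$. Then on the complete graph,*

$$\inf_{t\ge1}\mathrm{FPR}^{\mathrm{BP}(t)}\ \ge\ e^{-d(\kappa I+J)-o(d)}.$$

When $\kappa=0$ and $\phi_0\neq 0$, part (a) is a dichotomy. Either BP(1) matches the oracle on every graph, or it is exponentially worse than the naïve score on the complete graph. When $\kappa=1$, the loss can still be arbitrarily large.

**Corollary 1.** *For any $\alpha,\phi\in(0,1)$ and $\varepsilon>0$, there are $\beta,\psi,\gamma$ such that $c_->1/\varepsilon$, while on $K_{d,d}$ the FPR of BP($t$) is at least $e^{-\varepsilon d}$ for all large $d$ and all $t$.*

Disjoint copies of $K_{d,d}$ give the same conclusion in arbitrarily large markets.

The proofs are in Appendix A.2. The failure persists because the first mistake reinforces itself. Trusted drivers make all customers look strategic, and strategic-looking customers make the drivers look still more trustworthy.

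### 3.2 A Lower Bound for All One-Iteration Tests

Different weights or thresholds might seem enough to repair BP(1). To cover all such repairs, define a *two-hop test* to be any function of $(h_j,R_j)_{j\le d}$ with values in $[0,1]$. It may depend on $d$, $k$, $r$ and the parameters, but not otherwise on the graph. Let

$$F_d=\inf_T\ \sup_{G\in\mathcal G(d,k)}\mathrm{FPR}(T,G),$$

where the infimum is over two-hop tests with TPR at least $r$ on every graph in $\mathcal G(d,k)$.

Let $\ell_{x,y}$ be the mass function of $\mathrm{Ber}(\rho(x,y))$, and put $\psi_1=\psi$ and $\psi_0=1-\psi$. We define four measures on pairs $(y,h)\in\{0,1\}^2$, where $y$ is the driver's *apparent* type:

$$P(y,h)=\psi_y\ell_{1,y}(h),\qquad Q_{\rm N}(y,h)=\psi_y\ell_{0,y}(h),$$

$$Q_{\rm M}(y,h)=\mathbf 1\{y=0\}\,\psi_1\ell_{0,1}(h),\qquad Q_{\rm F}(y,h)=\mathbf 1\{y=1\}\,\psi_0\ell_{0,0}(h).$$

The measure $Q_{\rm N}$ describes *normal* drivers. The measure $Q_{\rm M}$ describes strategic drivers *masked* as honest, and $Q_{\rm F}$ describes honest drivers *framed* as strategic. The last two have total mass less than one.

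Let $\mathcal Q$ be the convex hull of the following generators:

- $Q_{\rm N}$, always;
- $Q_{\rm M}$, if $\rho(0,1)\le\rho(\phi,0)$, that is, if $\beta\le\phi\alpha$;
- $Q_{\rm F}$, if $\rho(1,0)\ge\rho(\phi,1)$.

Define

$$c_2=\min_{Q\in\mathcal Q}\sum_{y,h}P(y,h)\log\frac{P(y,h)}{Q(y,h)},\qquad B=\frac{\alpha\beta(1-\gamma)}{\gamma}.$$

**Theorem 2 (Limit of one iteration).** *Assume (A), and let $C=\log\frac1{\phi(1-\phi)}+\frac{2\alpha}{(1-\alpha)r}$. Then*

$$c_2\le\liminf_{d\to\infty}-\tfrac1d\log F_d\le\limsup_{d\to\infty}-\tfrac1d\log F_d\le c_2+C(\kappa+\sqrt\kappa).$$

*Moreover:*

*(i) $c_-<c_2\le c_+$.*

*(ii) $c_2<c_+$ if and only if $\beta\le\phi\alpha$ and $\psi(1+B)>1$.*

*(iii) If $\beta\le\phi\alpha$, then $c_2\le c_-+\log2$.*

For $\kappa=0$, the minimax exponent is therefore exactly $c_2$. For $d$-regular graphs with $\beta\le\phi\alpha$, it is at most $c_-+\log2+2C$. This bound stays finite as $\gamma\to0$, whereas $c_+\to\infty$. For small $\gamma$, every two-hop test thus attains an arbitrarily small fraction of the oracle exponent in the worst case.

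The proof is in Appendix A.3. The lower bound on $F_d$ uses a random graph in which drivers share a few pools of customers. Fixing the types in the pools costs only $e^{-O(k)}$ in probability. It gives the masked drivers *exactly* the count distribution of honest ones.

### 3.3 Attaining the Oracle Exponent

A strategic driver's order is reported with probability at least $\rho(0,1)$, whoever the customer is. A driver can therefore establish an alibi by having a lower report rate on many orders, provided those orders were selected without looking at their outcomes. Algorithm 1 selects orders from customers who appear honest. Customers with few orders cannot be screened, but they also cannot affect many drivers, so they are treated separately.

**Algorithm 1 (Alibi score with parameter $k$).**

1. Call a customer *light* if it has at most $\sqrt k$ orders, and *heavy* otherwise. Mark each order *screening* or *evidence* by an independent fair coin.
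2. A heavy customer is a *witness* if it has a screening order and its report rate on screening orders is below $\frac12(\rho(0,\psi)+\rho(1,\psi))$.
3. Ignoring the orders of customer 0, *clear* driver $j$ if either condition holds:
   - **(L)** It has at least $k/2$ orders with light customers, and its report rate on them is below $\frac12(\rho(\phi,0)+\rho(\phi,1))$.
   - **(H)** It has at least $(1-\phi)k/8$ evidence orders with witnesses, and its report rate on them is below $\frac12(\rho(0,0)+\rho(0,1))$.
4. Set $q_j=0$ if $j$ is cleared and $q_j=1$ otherwise. Output $\sum_jZ(h_j,q_j)$.

All customers can be scored in time linear in the number of orders, by keeping totals for each driver and subtracting one order at a time.

**Theorem 3 (When the oracle can be matched).** *Consider any sequence of order graphs in which customer 0 has $d\to\infty$ orders. Let $k_j$ be the number of other orders of driver $j$.*

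*(a) Suppose that, for some $k=k(d)\to\infty$, all but $o(d)$ of the drivers $j\le d$ have $k_j\ge k$. Then Algorithm 1 with parameter $k$ has exponent $c_+$.*

*(b) If there is no such $k$, then every sequence of tests with TPR at least $r$ satisfies $\liminf-\frac1d\log\mathrm{FPR}<c_+$. This includes tests that use the whole graph and the whole history.*

In (a), the graph-independent threshold $d(c_+-\varepsilon)$ gives TPR tending to one and exponent at least $c_+-\varepsilon$. So the third hop overcomes Theorem 2 under the same requirement of working on every graph. The proof is in Appendix A.4.

## 4 Numerical Examples

Table 1 evaluates the formulas above. It involves no simulation.

*Table 1: Exponents, with $c_{\rm BP}$ evaluated at $\kappa=1$.*

| $\alpha$ | $\beta$ | $\gamma$ | $\phi=\psi$ | $c_{\rm BP}$ | $c_-$ | $c_2$ | $c_+$ |
|---|---|---|---|---|---|---|---|
| 0.05 | 0.02 | 0.003 | 0.1 | 0.096 | 0.083 | 0.096 | 0.096 |
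| 0.5 | 0.02 | 0.003 | 0.1 | 1.88 | 1.97 | 2.12 | 2.12 |
| 0.5 | 0.25 | 0.001 | 0.5 | 0.27 | 0.54 | 0.65 | 1.54 |

The first row has the simulation parameters of Yu et al. There $\phi_0<0$, so Theorem 1 confirms their conclusion for customer scores on every regular graph. The second row changes only $\alpha$, and BP(1) falls behind the naïve score. The third row satisfies the condition of Theorem 1(b), so BP stays behind at every iteration.

## 5 Concluding Remarks

The oracle exponent can be attained on arbitrary order graphs once drivers have long histories. For some parameters, however, neither iterating BP nor redesigning its first iteration attains it on all of them.

These results concern worst-case graphs and exponentially rare events, and they do not contradict the experiments of Yu et al. We have not determined the boundary case $\phi_0=0$, the exact worst-case exponent of BP($t$) for $t\ge2$, or the exact two-hop exponent when $\kappa>0$ and $c_2<c_+$.

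## A Proofs

Throughout, "w.h.p." means with probability tending to one as $d\to\infty$. Error terms are uniform over the graphs under consideration.

### A.1 Properties of the Messages

The functions $z$ and $w$ are positive, strictly decreasing and Lipschitz on $[0,1]$. In particular, all messages are bounded. Positivity of relative entropy gives

$$\rho(0,q)z(q)<a<\rho(1,q)z(q),\qquad \rho(p,0)w(p)<b<\rho(p,1)w(p).\tag{1}$$

Hence $\rho(\phi,0)<\theta<\rho(\phi,1)$, and so $\phi_0<\phi$. Since $z(1)<z(0)$, we have $c_++a<\rho(1,\psi)z(0)$. Thus $s_*<\rho(1,\psi)$, and so $J<c_-$.

In the variable $x=(1-\alpha)\rho(0,q)$, which is affine and increasing in $q$, we have $D=(\alpha+x)\log(1+\alpha/x)-a$. The first two derivatives in $x$ are

$$\log(1+\alpha/x)-\alpha/x<0\qquad\text{and}\qquad \frac{\alpha^2}{x^2(\alpha+x)}>0.$$

So $D$ is decreasing and strictly convex.

For $y\in\{0,1\}$ and $h\sim\mathrm{Ber}(\rho(0,y))$, direct calculation gives

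$$\mathbb E\,e^{Z(h,q)}=1-\alpha+\alpha\frac{\rho(0,y)}{\rho(0,q)}\le1+By(1-q),\tag{2}$$

with equality at $(y,q)=(1,0)$.

The *outside data* consist of all types except $u_0$, all outcomes not involving customer 0, and any auxiliary coins. Their law is the same under $\mathbb P_0$ and $\mathbb P_1$. Given the outside data and $u_0$, the $h_j$ are independent with means $\rho(u_0,v_j)$.

**Claim 1.** *Let $q_1,\dots,q_d\in[0,1]$ and an event $A$ be determined by the outside data, and let $S=\sum_jZ(h_j,q_j)$.*

*(i) If $\frac1d\sum_j\mathbb E|q_j-v_j|\to0$, then $S/d\to c_+$ in $\mathbb P_1$-probability. Consequently, the threshold for TPR $r$ is $dc_++o(d)$.*

*(ii) For every $\tau$,*
$$\mathbb P_0(S\ge\tau,\ A)\le e^{-\tau}\,\mathbb E\Big[\mathbf 1_A\prod_j\big(1+Bv_j(1-q_j)\big)\Big].$$

*Proof.* Under $\mathbb P_1$, the terms $Z(h_j,v_j)$ are i.i.d. with mean $c_+$. Their sum differs from $S$ by $O(\sum_j|q_j-v_j|)$, which gives (i). For (ii), condition on the outside data, apply Markov's inequality to $e^S$, and use (2). ∎

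**Claim 2.** *Let $\mu$ be a probability measure and $\nu$ a nonnegative measure on a finite set. For any $[0,1]$-valued $T$ and real $s$,*
$$\textstyle\sum\nu T\ge e^{-s}\big(\mathbb E_\mu T-\mu\{\log(\mu/\nu)>s\}\big).$$

*Proof.* Restrict the sum to the points where $\nu\ge e^{-s}\mu$. ∎

### A.2 Proof of Theorem 1

Let $f_j$ be the strategic fraction among the $k$ other customers of driver $j$. Given all types, $R_j$ is a sum of $k$ independent bits and has mean $k\rho(f_j,v_j)$. Given only $v_j$, it has law $\mathrm{Bin}(k,\rho(\phi,v_j))$. Let $\tau_t$ be the threshold of BP($t$).

The first-iteration belief $q_j=q^{(1)}_{j\to0}$ satisfies

$$\operatorname{logit}q_j=\operatorname{logit}\psi+w(\phi)(R_j-k\theta).$$

Since $\rho(\phi,0)<\theta<\rho(\phi,1)$, we have $\mathbb E|q_j-v_j|\to0$. By Claim 1(i), $\tau_1=dc_++o(d)$.

#### A.2.1 Upper bound on every graph

Fix $\phi_1\in(\phi_0,\phi)$, taking $\phi_1<0$ if $\phi_0<0$. Let $A=\{\min_jf_j>\phi_1\}$.

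Given the customer types $u$, the pairs $(v_j,R_j)$ are independent. On $A$ we have $\rho(f_j,1)>\rho(\phi_1,1)>\theta$. Hoeffding's inequality then gives $\mathbb E[v_j(1-q_j)\mid u]=o(1)$, uniformly on $A$. By Claim 1(ii),

$$\mathbb P_0(S_1\ge\tau_1,\ A)\le e^{-dc_++o(d)}.$$

If $\phi_0<0$, then $A$ always holds and the upper bound is proved.

Suppose that $\phi_0>0$. Since $S_1\le d(\bar hz(0)-a)$, the event $S_1\ge\tau_1$ forces $\bar h\ge s_*-o(1)$. Under $\mathbb P_0$, the variable $d\bar h\sim\mathrm{Bin}(d,\rho(0,\psi))$ is independent of the other customers' types. Chernoff bounds and a union bound over drivers give

$$\mathbb P_0(S_1\ge\tau_1,\ A^c)\le d\,e^{-k\,\mathrm{KL}(\phi_1\|\phi)}\,e^{-dJ+o(d)}.$$

Adding the two estimates and letting $\phi_1\downarrow\phi_0$ yields $\mathrm{FPR}\le e^{-dc_{\rm BP}+o(d)}$.

#### A.2.2 Thresholds on the complete graph

For the rest of A.2, the graph is complete, with customers $0,\dots,k$. Adding or omitting one message changes a logit by $O(1)$, uniformly in $t$. We absorb such terms, including customer 0's message to a driver, into $O(1)$.

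**Claim 3.** $\limsup_{d\to\infty}\ \sup_t\tau_t/d\le c_+$.

*Proof.* For small $\varepsilon>0$, put $\hat p_i=\max\{u_i,\varepsilon\}$ and $\hat q_j=(1-\varepsilon)v_j$. For $i\ge1$, define

$$m_0=\mathbb E[Z(h_{ij},\hat q_j)\mid u_i=0],\quad m_1=\mathbb E[W(h_{ij},\hat p_i)\mid v_j=1],\quad m_2=\mathbb E[W(h_{ij},\phi)\mid v_j=1].$$

At $\varepsilon=0$, (1) gives $m_0<0$ and $m_1,m_2>0$. Take $\varepsilon$ small enough that $m_1>0$ and $m_0+\varepsilon+\varepsilon z(0)<0$.

Call a strategic driver $j$ *exposed* if

$$\sum_{i\ge1}W(h_{ij},\phi)\ge km_2/2\qquad\text{and}\qquad\sum_{i\ge1}W(h_{ij},\hat p_i)\ge km_1/2.\tag{3}$$

Given $v_j=1$, each sum has i.i.d. terms. By the law of large numbers and Markov's inequality, w.h.p. at most $\varepsilon d$ strategic drivers are not exposed. By Hoeffding's inequality and a union bound over $k=O(d)$ customers, w.h.p. every honest $i\ge1$ has $\sum_jZ(h_{ij},\hat q_j)\le d(m_0+\varepsilon)$. Assume both events, and let $d$ be large.

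We show by induction that $q^{(t)}_{j\to i}\ge1-\varepsilon$ for all exposed $j$, all $i$ and all $t$. The first inequality in (3) gives the case $t=1$. If the statement holds at $t$, then monotonicity of $z$ gives, for every customer $i$,

$$\sum_jZ(h_{ij},q^{(t)}_{j\to i})\le\sum_jZ(h_{ij},\hat q_j)+\varepsilon dz(0).\tag{4}$$

For honest $i\ge1$, the right side is at most a negative constant times $d$. Thus $p^{(t)}_{i\to j}\le\hat p_i$ for all $i\ge1$. Monotonicity of $w$ and the second inequality in (3) now give the statement at $t+1$.

Therefore (4) holds for $i=0$ and all $t$ simultaneously. Its right side, divided by $d$, converges in $\mathbb P_1$-probability to $c_++O(\varepsilon)$. Since $\mathbb P_1(S_t\ge\tau_t)\ge r$, the claim follows on letting $\varepsilon\to0$. ∎

#### A.2.3 Lower bound on the complete graph

The bound $\mathrm{FPR}\ge e^{-dc_+-o(d)}$ holds for every test. It remains to consider $\phi_0>0$.

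Fix $\phi_2\in(0,\phi_0)$ and $s$ with $\max\{s_*,\rho(0,\psi)\}<s<1$. All the $f_j$ equal a common value $f$. Let $E=\{f\le\phi_2,\ \bar h\ge s\}$. Independence and the binomial large deviation estimate give

$$-\tfrac1d\log\mathbb P_0(E)\to\kappa\,\mathrm{KL}(\phi_2\|\phi)+\mathrm{KL}(s\|\rho(0,\psi)).\tag{5}$$

Choose $\varepsilon>0$ with $(s-\varepsilon)z(\varepsilon)-a>c_+$. For part (b), also require $(\rho(0,\psi)-2\varepsilon)z(\varepsilon)>a$.

Put $\delta=(\theta-\rho(\phi_2,1))/2>0$, and call driver $j$ *quiet* if $R_j\le k(\theta-\delta)$. Conditionally on $E$, the following two events hold w.h.p. under $\mathbb P_0$.

1. *All but $\varepsilon d$ drivers are quiet.* Given all types and $(h_j)_j$, on $E$ each driver fails to be quiet with probability at most $e^{-2k\delta^2}$. Apply Markov's inequality.
2. *Every customer $i\ge1$ has report rate at least $\rho(0,\psi)-\varepsilon$.* The probability $\mathbb P_0(v_j=1\mid h_j)$ is an increasing affine function of $h_j$ with expectation $\psi$. Its average over $j$ is therefore at least $\psi$ when $\bar h\ge\rho(0,\psi)$. Given $u$ and $(h_j)_j$, the outcomes of customer $i$ are thus independent with average mean at least $\rho(0,\psi)$. Apply Hoeffding's inequality and a union bound.

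Assume $E$ and both events, and let $d$ be large. Suppose that

$$p^{(t-1)}_{i\to j}\ge\phi\quad\text{for all }i\ge1\text{ and all }j.\tag{6}$$

Then every quiet driver satisfies $\operatorname{logit}q^{(t)}_{j\to i}\le-k\delta w(\phi)+O(1)$, so $q^{(t)}_{j\to i}\le\varepsilon$ for all $i$. Since $z$ is positive and decreasing, Claim 3 gives

$$S_t\ge d\big((s-\varepsilon)z(\varepsilon)-a\big)>\tau_t.$$

Condition (6) holds at $t=1$, so BP(1) flags customer 0.

Under the hypothesis of (b), condition (6) also implies, for $i\ge1$,

$$\operatorname{logit}p^{(t)}_{i\to j}\ge d\big((\rho(0,\psi)-2\varepsilon)z(\varepsilon)-a\big)-O(1)\ge\operatorname{logit}\phi.$$

So (6) holds for every $t$, and every BP($t$) flags customer 0.

In each case, the FPR is at least $(1-o(1))\mathbb P_0(E)$. Letting $\phi_2\uparrow\phi_0$ and $s\downarrow\max\{s_*,\rho(0,\psi)\}$ in (5) proves the theorem. ∎

#### A.2.4 Proof of Corollary 1

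The inequality $\rho(\phi_0,1)>\rho(\phi,0)$ says that $1-\alpha\phi_0<(1-\alpha\phi)/(1-\beta)$. Hence $\phi_0\to\phi$ and $I\to0$ as $\beta\to0$, uniformly in $\gamma$ and $\psi$. Also, $c_-\to\infty$ as $\beta,\gamma\to0$, uniformly in $\psi$.

Fix a sufficiently small $\beta<1-\alpha$, and put $\psi=1-\beta$. As $\gamma\to0$, we have $z(0)\to\infty$ and $s_*\to(1-\psi)\alpha<\psi\beta\le\rho(0,\psi)$. For small $\gamma$, therefore, $J=0$ and Theorem 1(b) applies, with $I<\varepsilon$ and $c_->1/\varepsilon$. ∎

### A.3 Proof of Theorem 2

Let $Q^*=\lambda_{\rm N}Q_{\rm N}+\lambda_{\rm M}Q_{\rm M}+\lambda_{\rm F}Q_{\rm F}$ be a minimizer, with weight zero on excluded generators. All entries of $Q^*$ are positive, because those of $P$ are. Put $\Lambda=P/Q^*$. The first-order condition for this convex problem is

$$\textstyle\sum_{y,h}\Lambda(y,h)Q(y,h)\le1\quad\text{for every generator }Q.\tag{7}$$

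#### A.3.1 Lower bound on the false positive rate

**The random graph.** If $Q_{\rm M}$ is a generator, let $\phi_{\rm M}\in[0,\phi)$ solve $\rho(\phi_{\rm M},1)=\rho(\phi,0)$, and put $\sigma_{\rm M}=1-\phi_{\rm M}/\phi$. If $Q_{\rm F}$ is a generator, let $\phi_{\rm F}\in(\phi,1]$ solve $\rho(\phi_{\rm F},0)=\rho(\phi,1)$, and put $\sigma_{\rm F}=(\phi_{\rm F}-\phi)/(1-\phi)$. Put $\phi_{\rm N}=\phi$.

Fix an integer $n\ge1$. Create $n$ M-pools and $n$ F-pools, which are disjoint lists of $k$ customers each. Each driver $j\le d$ serves customer 0 and independently draws a kind $X\in\{\mathrm N,\mathrm M,\mathrm F\}$ with probabilities $\lambda$.

- A driver of kind N receives $k$ new customers.
- A driver of kind M or F picks a uniformly random pool of that kind. Independently for each $l\le k$, its $l$-th customer is the pool's $l$-th member with probability $\sigma_X$, and is a new customer otherwise.

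Every driver now has $k+1$ orders, and every customer has at most $d$. Take $k+1$ disjoint copies of this graph. For each original customer who is $e$ orders short of $d$, add $e$ new drivers, each serving all $k+1$ copies of that customer.

The result lies in $\mathcal G(d,k)$. We test customer 0 of the first copy, whose statistics $(h_j,R_j)$ are unaffected by the padding. All probabilities below are averaged over this random graph.

**An honest customer.** Let $U$ be the types of the $2nk$ pool members in the first copy. Given $U$ and $u_0$, the triples $(v_j,h_j,R_j)$ are i.i.d.

Let $E$ be the event that all M-pool members are honest and all F-pool members are strategic. It has probability $(\phi(1-\phi))^{nk}$. Given $E$, a driver of kind $X$ and type $y$ has $R_j\sim\mathrm{Bin}(k,\rho(\phi_X,y))$, independently of $h_j$.

Let $\pi_y$ be the mass function of $\mathrm{Bin}(k,\rho(\phi,y))$, and put $\nu(y,h,R)=Q^*(y,h)\pi_y(R)$. By the choice of $\phi_{\rm M}$ and $\phi_{\rm F}$, the law of $(h_j,R_j)$ under $\mathbb P_0(\cdot\mid E)$ is pointwise at least $\sum_y\nu(y,\cdot,\cdot)$. Hence every two-hop test $T$ satisfies

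$$\sup_G\mathrm{FPR}(T,G)\ge(\phi(1-\phi))^{nk}\sum\nu^{\otimes d}\,T,\tag{8}$$

where $T$ ignores the $y$-coordinates.

**A strategic customer.** Let $\mu_U$ be the law of one triple under $\mathbb P_1(\cdot\mid U)$. Its average over $U$ is $\bar\mu(y,h,R)=P(y,h)\pi_y(R)$. The next claim shows that the pools change this law only slightly, however large $k$ is.

**Claim 4.** $\mathbb E\,\mathrm{KL}(\mu_U\|\bar\mu)\le\dfrac{\alpha}{(1-\alpha)n}$.

*Proof.* The kind, the type and $h_j$ are jointly independent of $U$. By convexity, it suffices to fix a kind $X$ and a type $y$, and to bound the expected divergence of the law of $R_j$ given $U$ from $\pi_y$. This is zero for kind N.

For the other kinds, that law is the average of $n$ i.i.d. random laws, one per pool, each with mean $\pi_y$. Relative entropy is at most the $\chi^2$-divergence. The expected $\chi^2$-divergence of the average is $1/n$ times that for a single pool.

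For a single pool, the pairs (type of the $l$-th pool member, outcome of the driver's $l$-th order) are i.i.d. With $g=(1-\beta y)(1-\gamma)$, their correlation $\xi$ satisfies

$$\xi^2=\frac{\phi(1-\phi)\sigma_X^2\alpha^2g^2}{\rho(\phi,y)(1-\rho(\phi,y))}\le\alpha,$$

because $\rho(\phi,y)\ge\phi\alpha$ and $1-\rho(\phi,y)\ge(1-\phi)g$. By Lemma 1 in Appendix A.5, the expected $\chi^2$-divergence for one pool is at most $\alpha/(1-\alpha)$. ∎

**Combining the estimates.** The joint law of the $d$ triples under $\mathbb P_1$ is $\mu=\mathbb E\,\mu_U^{\otimes d}$. Any test in the definition of $F_d$ has $\mathbb E_\mu T\ge r$. Write

$$\log\frac{\mu}{\nu^{\otimes d}}=L+\sum_j\log\Lambda(v_j,h_j),\qquad L=\log\frac{\mu}{\bar\mu^{\otimes d}}.$$

Under $\mu$, the pairs $(v_j,h_j)$ are i.i.d. with law $P$. So for any $\varepsilon>0$, the sum is at most $d(c_2+\varepsilon)$ w.h.p.

Convexity and Claim 4 give $\mathbb E_\mu L\le\Delta:=d\alpha/((1-\alpha)n)$. The negative part of $L$ has mean at most $\mathbb E_\mu e^{-L}\le1$. Markov's inequality therefore gives $\mu\{L>2(\Delta+1)/r\}\le r/2$. By Claim 2,

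$$\sum\nu^{\otimes d}\,T\ge\big(r/2-o(1)\big)\exp\big(-d(c_2+\varepsilon)-2(\Delta+1)/r\big).$$

Substituting into (8) and letting $\varepsilon\to0$ gives

$$\limsup-\tfrac1d\log F_d\le c_2+\kappa n\log\frac1{\phi(1-\phi)}+\frac{2\alpha}{(1-\alpha)rn}.$$

Take $n=\lceil\kappa^{-1/2}\rceil$ if $\kappa>0$, and let $n\to\infty$ if $\kappa=0$.

#### A.3.2 A test with exponent $c_2$

For all $f\in[0,1]$, we have $\rho(f,1)-\rho(f,0)\ge g_0:=(1-\alpha)\beta(1-\gamma)$. Choose $0<\delta<g_0/4$. If $Q_{\rm M}$ is excluded, also require $2\delta<\rho(0,1)-\rho(\phi,0)$. If $Q_{\rm F}$ is excluded, also require $2\delta<\rho(\phi,1)-\rho(1,0)$.

Set $Y_j=y$ if $|R_j/k-\rho(\phi,y)|\le\delta$, and $Y_j=\bot$ if neither value of $y$ qualifies. Fix $\varepsilon>0$ and put $\Lambda(\bot,h)=\varepsilon$. The test flags customer 0 when

$$\sum_j\log\Lambda(Y_j,h_j)\ge d(c_2-\varepsilon).$$

Since $\mathbb P(Y_j\ne v_j)\to0$, its TPR tends to one.

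Under $\mathbb P_0$, condition on $u$. The pairs $(Y_j,h_j)$ are then independent. Say that type $y$ *can appear as* $y'$ at driver $j$ if $|\rho(f_j,y)-\rho(\phi,y')|\le2\delta$. If it cannot, then $\mathbb P(Y_j=y'\mid u,v_j=y)\le2e^{-2k\delta^2}$. By the choice of $\delta$, one of three cases holds.

- Type 1 can appear as 0. Then $Q_{\rm M}$ is a generator, and no other appearance is possible.
- Type 0 can appear as 1. Then $Q_{\rm F}$ is a generator, and no other appearance is possible.
- Neither type can appear as the other.

On $\{0,1\}^2$, the conditional law of $(Y_j,h_j)$ is accordingly at most $Q_{\rm M}$, $Q_{\rm F}$ or $Q_{\rm N}$, plus $o(1)$ in each entry. By (7), $\mathbb E_0[\Lambda(Y_j,h_j)\mid u]\le1+\varepsilon+o(1)$. Markov's inequality gives

$$\mathrm{FPR}\le e^{-d(c_2-\varepsilon)}(1+\varepsilon+o(1))^d.$$

Letting $\varepsilon\to0$ proves that $\liminf-\frac1d\log F_d\ge c_2$.

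#### A.3.3 Properties of $c_2$

(i) The choice $Q=Q_{\rm N}$ has value $c_+$, so $c_2\le c_+$. If $\lambda_{\rm N}=1$, then $c_2=c_+>c_-$. Otherwise, the $h$-marginal of $Q^*$ is strictly below $\ell_{0,\psi}$ at both points. The $h$-marginal of $P$ is $\ell_{1,\psi}$, so the log-sum inequality gives $c_2>c_-$.

(ii) By convexity, $c_2=c_+$ exactly when (7) holds with $P/Q_{\rm N}=e^{Z(h,y)}$ in place of $\Lambda$. By (2), the resulting sum is at most $1-\psi$ for $Q_{\rm F}$, and equals $\psi(1+B)$ for $Q_{\rm M}$.

(iii) The choice $Q=\frac12(Q_{\rm N}+Q_{\rm M})$ has value

$$\log2+(1-\psi)\big[\log(1-\psi)+\mathrm{KL}(\rho(1,0)\|\rho(0,\psi))\big]+\psi D(1).$$

Since $\psi\beta<\alpha$, we have $\rho(0,\psi)<\rho(1,0)<\rho(1,\psi)$. The divergence in brackets is therefore at most $c_-$. Also $D(1)\le D(\psi)=c_-$, and the bound follows. ∎

### A.4 Proof of Theorem 3

#### A.4.1 Strategic drivers are rarely cleared together

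Condition on all driver types, and let $V\subseteq\{1,\dots,d\}$ be a nonempty set of strategic drivers.

*Rule (L).* We may assume that each $j\in V$ has $n_j\ge k/2$ orders with light customers other than 0. The sum over $V$ of the report rates in (L) has mean $|V|\rho(\phi,1)$. It equals $\sum_iX_i$, where $i\neq0$ ranges over light customers and

$$X_i=\sum_{j\in V,\ j\sim i}h_{ij}/n_j.$$

The $X_i$ are independent and lie in intervals $[0,x_i]$ with $x_i\le2/\sqrt k$ and $\sum_ix_i=|V|$. Hence $\sum_ix_i^2\le2|V|/\sqrt k$. By Hoeffding's inequality, all of $V$ passes (L) with probability at most $e^{-\Omega(\sqrt k)|V|}$.

*Rule (H).* Condition further on the customer types, the marks and the screening outcomes. This fixes the witnesses. The evidence outcomes remain independent, and those at drivers in $V$ have means at least $\rho(0,1)$. So all of $V$ passes (H) with probability at most $e^{-\Omega(k)|V|}$.

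Both bounds are at most $\eta^{|V|}$ for some $\eta=\eta(k)\to0$. If all of $V$ is cleared, then at least half of $V$ passes the same rule. A union bound over subsets shows that this has probability at most $(2\sqrt\eta)^{|V|}$. Expanding the product over subsets of drivers gives

$$\mathbb E\prod_j\big(1+Bv_j(1-q_j)\big)\le(1+2B\sqrt\eta)^d=e^{o(d)}.\tag{9}$$

Taking $|V|=1$ also gives $\mathbb P(q_j=0\mid v_j=1)\to0$.

#### A.4.2 Honest drivers are usually cleared

Suppose that $k_j\ge k$, and condition only on $v_j=0$. If $j$ has at least $k/2$ light customers other than 0, their outcomes at $j$ are i.i.d. $\mathrm{Ber}(\rho(\phi,0))$. Then $j$ passes (L) w.h.p.

Otherwise, $j$ has $m\ge k/2$ heavy customers other than 0. By the law of large numbers, w.h.p. it has $(\frac{1-\phi}2+o(1))m$ evidence orders with honest ones, and its report rate on these is $\rho(0,0)+o(1)$.

Consider a heavy customer $i$ whose order with $j$ is marked evidence. Its number of screening orders tends to infinity in probability. These orders involve distinct drivers other than $j$. Given the marks and $u_i$, their outcomes are therefore i.i.d. $\mathrm{Ber}(\rho(u_i,\psi))$. So with probability $1-o(1)$, customer $i$ is a witness exactly when it is honest.

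By Markov's inequality, w.h.p. the orders used in (H) differ in only $o(m)$ elements from the evidence orders with honest heavy customers. Thus $j$ passes (H) w.h.p.

We conclude that $\frac1d\sum_j\mathbb E|q_j-v_j|\to0$. Claim 1 and (9) give $\mathrm{FPR}\le e^{-dc_++o(d)}$. They also give the assertion about the threshold $d(c_+-\varepsilon)$. No test has exponent above $c_+$, so part (a) follows.

#### A.4.3 Short driver histories lose exponent

Suppose there is no sequence $k$ as in (a). By a diagonal argument, there are $K$ and $\varepsilon>0$ such that, along a subsequence, the set $V=\{j\le d:k_j\le K\}$ has size at least $\varepsilon d$.

Give the test the types of all customers other than 0 and of all drivers outside $V$. Let $q_j$ be the probability that $v_j=1$, given these types and all outcomes not involving customer 0. Under this conditioning, the driver types are independent. The log-likelihood ratio of all the test's information is therefore exactly $S=\sum_jZ(h_j,q_j)$.

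Under $\mathbb P_1(\cdot\mid u)$, the terms of $S$ are bounded and independent, with means $\mathbb E[D(q_j)\mid u]$. Moreover, $\mathbb E[q_j\mid u]=\psi$. For $j\notin V$ we have $q_j=v_j$, and the mean is $c_+$.

For $j\in V$, we have $|\operatorname{logit}q_j|\le|\operatorname{logit}\psi|+K(w(0)+b)$. So $q_j$ lies in a fixed compact subinterval of $(0,1)$. On that interval, strict convexity gives $D(q)\le(1-q)D(0)+qD(1)-\delta$ for some $\delta>0$. The mean of the term is then at most $c_+-\delta$.

By Chebyshev's inequality, $S\le d(c_+-\varepsilon\delta/2)$ w.h.p. under $\mathbb P_1$. Claim 2 gives

$$\mathrm{FPR}\ge(r-o(1))\,e^{-d(c_+-\varepsilon\delta/2)}$$

along the subsequence. This proves part (b). ∎

### A.5 A Technical Lemma

The following is the classical orthogonal expansion of the bivariate binomial law [Aitken and Gonin, 1935]. We include the short proof.

**Lemma 1.** *Let $(x_l,h_l)_{l\le k}$ be i.i.d. pairs of nonconstant bits with correlation $\xi$, and let $R=\sum_lh_l$. Then*

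$$\mathbb E\,\chi^2\big(\mathrm{Law}(R\mid x)\,\|\,\mathrm{Law}(R)\big)=\sum_{m=1}^k\xi^{2m}.$$

*Proof.* Let $\tilde x_l$ and $\tilde h_l$ be the standardized bits, so that $\mathbb E[\tilde h_l\mid x]=\xi\tilde x_l$. Put

$$K_m(h)=\binom km^{-1/2}\sum_{|V|=m}\ \prod_{l\in V}\tilde h_l,$$

and define $K_m(x)$ likewise. The $k+1$ functions $K_0(h),\dots,K_k(h)$ are orthonormal and depend only on $R$. They therefore form a basis for the functions of $R$.

The density of $\mathrm{Law}(R\mid x)$ with respect to $\mathrm{Law}(R)$ has coefficients $\mathbb E[K_m(h)\mid x]=\xi^mK_m(x)$ in this basis. By Parseval's identity, the $\chi^2$-divergence is $\sum_{m\ge1}\xi^{2m}K_m(x)^2$. Taking expectations proves the lemma. ∎
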